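# Offline Learning of Reserve Prices without Participation Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bid log lists the buyers who met a past reserve, but usually not how many were turned away. We determine how well a second-price reserve can be learned from such a log. Values are i.i.d. with a monotone hazard rate (MHR). The number of potential bidders is random, independent of values and never observed, and it has the same law in past and future auctions. We first solve the population problem of minimizing worst-case revenue regret over all markets that produce the same log.

With $K$ auctions, suppose the bid density has a bounded second derivative near the old reserve and the elasticity of demand there lies in $[1,\eta]$. For mixed Poisson participation, the optimal expected excess over the population minimax regret has exact order
$$K^{-2/5}+K^{-e^{1-\eta}}(\log K)^{-3/2}.$$
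The exponent $2/5$, known for observed participation, therefore survives exactly when $\eta\le1+\log(5/2)\approx1.92$. At larger elasticities it is unattainable in every neighborhood of every mixed Poisson market. For general participation, we find the exact order in terms of $\eta$ and a lower bound on *depth*, the factor by which the law of the bid count can be un-thinned. If this bound is below $e^{\eta-1}$, no rule learns uniformly, although one rule is consistent at each instance. Uniform learning also fails if MHR is weakened to regularity.

## 1 Introduction

A buyer who finds a reserve too high usually leaves no trace. An auction without bids may have had no visitors, or it may have had ten who would each have paid slightly less. A seller who is considering a lower reserve needs to know which is typical.

Marla, Xu and Zhou [1] study how to choose a reserve when values below an earlier reserve are hidden. Under MHR they derive the reserve with the smallest worst-case revenue regret. They learn it from $N$ bidders with excess regret of optimal order $N^{-2/5}$.

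Their seller knows how many bidders declined to bid and how many will attend the next auction. Their eBay data contain no such counts, so they impute them, and the posted reserve moves with the imputation. They leave the removal of this requirement open.

### 1.1 Learning despite unobserved participation

Without counts, the censored fraction is unknown, and so is the competition in the next auction. Competition does not affect the best reserve for a known MHR distribution. It does determine the cost of a wrong reserve, and hence the minimax choice.

A small change in the reserve matters only when exactly one bidder clears it. The seller thus needs the probability of a lone bid at prices that were never posted. We ask:

> *Can bids alone replace participation counts? If they can, how many more auctions does the seller need?*

### 1.2 Main results

Let $h$ be the elasticity of demand at the old reserve. In the notation of [1], $h=\lambda h_0$.

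**Identification and minimax pricing.** An optimal reserve is identified exactly when $h\le1$ or the bid counts rule out hidden bidders. Otherwise there is a unique minimax reserve. It depends on $h$ and on the law of the bid count, through two scalar maximizations (Theorem 3.1).

**Learning from finite data.** Under local density smoothness and for $1\le h\le\eta$, Theorem 4.1 gives the optimal excess regret up to constant factors. Table 1 lists the three regimes. Here $\kappa$ is a lower bound on depth, which is defined in Section 2.3. The value $\kappa=1$ allows every participation law, and $\kappa=\infty$ gives the Poisson mixtures.

| Condition | Optimal excess regret |
|---|---|
| $\kappa\ge e^{\eta-1}$ and $\gamma^*\ge2/5$ | $\Theta(K^{-2/5})$ |
| $\kappa\ge e^{\eta-1}$ and $\gamma^*<2/5$ | $\Theta(K^{-\gamma^*}(\log K)^{-3/2})$ |
| $\kappa<e^{\eta-1}$ | $\Theta(1)$ |

*Table 1. The three regimes, with $\gamma^*=\dfrac{2e^{1-\eta}-1/\kappa}{2(1-1/\kappa)}$.*

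The exponent has a simple source. Under MHR, lowering the reserve to its optimum multiplies demand by at most $e^{h-1}$. The seller must predict competition in a market that many times larger than the observed one. For Poisson mixtures, this prediction becomes harder than density estimation once the factor exceeds $5/2$.

The effect is large at elasticities seen in data. The three Palm Pilot boundaries in [1] have fitted elasticities $1.23$, $3.35$ and $5.59$. At these values, the worst-case exponents over Poisson mixtures are $0.4$, $0.095$ and $0.010$.

**Individual markets.** The threshold does not come from a few unusual participation laws. Near every mixed Poisson market with $h>1+\log(5/2)$, the exponent is strictly below $2/5$, even if the bid density is known (Theorem 4.4).

**Beyond MHR.** With counts and known parameter bounds, regular distributions retain the exponent $2/5$ [1]. Without counts they admit no uniformly consistent rule, even for Poisson mixtures (Proposition 5.1).

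### 1.3 Related work

Our criterion is that of [1], which builds on offline pricing [2] and the censored newsvendor [3]. We adapt four arguments from [1]: replacing a hidden cumulative hazard by straight pieces, balancing two directional losses, the linear cost of reserve error, and the hazard perturbation behind the exponent $2/5$. Piecewise constant hazards also appear in robust posted pricing [4].

Auction econometrics studies identification with an unknown number of bidders [5–7]. The closest data model is that of Qi [8]. Qi shows that second-price bids above a binding reserve generally do not identify the value distribution when participation varies and is unobserved. We study the decision that remains under such nonidentification, and its sample complexity.

Our extrapolation step is a relative of the unseen-species problem [9, 10] and of population recovery [11]. Polyanskiy and Wu [12] prove that, up to logarithmic factors, predicting the species count in a sample $D$ times the observed size $n$ has normalized error $n^{-\min\{1/D,1/2\}}$. The conformal change of variable and the exponential test function used below come from [11, 12]. Our estimator is a Carleman-type continuation formula [14].

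Those works estimate a given linear functional. Here the target is a minimax decision, and its worst cases determine how far one must extrapolate. A lower bound must move the balance between two opposing losses, and the depth that limits those losses is itself unknown.

### 1.4 Organization and notation

Section 2 gives the model, and Section 3 solves the population problem. Section 4 states the learning results, and Section 5 treats regular distributions. All proofs are in the appendices.

We measure prices in units of the old reserve, which is therefore $1$. Positive constants $c,C$ may change between lines and do not depend on $K$. The symbol $\asymp$ means equality up to such constants for all large $K$.

## 2 Model and Objective

### 2.1 Auction model and bid data

A *market* is a pair $(\pi,F)$. In each auction, the number of potential bidders has law $\pi$ on $\{0,1,\dots\}$, with finite positive mean. Their values are i.i.d. from an absolutely continuous law $F$ on $[0,\infty)$, independently of their number. We assume $F(1)<1$ and allow $F(1)=0$.

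Except in Section 5, $F$ is MHR, meaning that $-\log(1-F)$ is convex. Its right hazard at $1$ is $h\in(0,\infty)$. In our units this is the elasticity of demand.

Bidders are truthful in a second-price auction with reserve $r$. Write $R(r)$ for expected revenue, averaged over both participation and values.

The seller observes $K$ independent auctions with reserve $1$, including those with no bids. The record of auction $k$ lists its $M_k$ values that are at least $1$. The law of a record is determined by the *instance* $I=(P,\tilde g)$. Here $P$ is the law of $M_k$, and $\tilde g$ is the density of a value conditional on being at least $1$. The next auction is drawn from the same market.

### 2.2 Minimax regret

A market is *compatible* with $I$ if it generates $I$. Define
$$W_I(r)=\sup_{\text{compatible markets}}\Big\{\max_sR(s)-R(r)\Big\},\qquad \Delta(I)=\inf_{r\ge0}W_I(r).$$
A rule maps the records, and possibly a random seed, to a reserve $\hat r$. As in [1], its *expected excess regret* is $\mathbb E[W_I(\hat r)]-\Delta(I)$. We drop $I$ when it is clear.

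### 2.3 Depth and the lone-bid probability

Let $T_a$ thin a count by keeping each unit independently with probability $a$. Generating functions show that $T_a$ is injective for $a>0$, and that $T_aT_b=T_{ab}$.

For $D\le1$ put $P_D=T_DP$. For $D>1$ let $P_D$ be the law with $T_{1/D}P_D=P$, if there is one.

**Definition 2.1 (Depth).** The depth of $P$ is $\kappa(P)=\sup\{D:P_D\text{ exists}\}\in[1,\infty]$.

Depth is at least $\kappa$ if the bids could come from a pool of random size whose members each bid with probability $1/\kappa$. Since $P_D$ has mean $D\,\mathbb EM_k$, tightness shows that $P_D$ exists for every finite $D\le\kappa(P)$.

Let $Z(D)=P_D(0)$ and $p(D)=P_D(1)$. We call $p$ the *lone-bid probability*. For $D\le D'\le\kappa(P)$ with $D'$ finite,
$$Z(D)=\sum_nP_{D'}(n)(1-D/D')^n.\tag{2.1}$$
Differentiation gives
$$p=-DZ',\qquad Dp'=P_D(1)-2P_D(2),\qquad p(D)/D\text{ is nonincreasing}.\tag{2.2}$$
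We set $p(D)=0$ for $D>\kappa(P)$, which preserves the last property.

A count is *mixed Poisson* if it is Poisson with a random intensity $\Lambda$. These are exactly the laws of infinite depth [13], and for them $Z(D)=\mathbb Ee^{-D\Lambda}$. In one direction, intensity $D\Lambda$ gives $P_D$. In the other, let $D'\to\infty$ in (2.1) and use the tightness of $n/D'$.

## 3 Identifiability and Minimax Reserve under MHR

For $h\ge1$ and $r\in[0,1]$, put $\omega_b(y)=(1-(1+y)/b)_+$ and
$$
\begin{gathered}
L_b(r)=\int_{b(1-r)}^\infty\omega_b(y)\,p(e^y)\,dy,\qquad L(r)=\max_{1\le b\le h}L_b(r),\\
U(r)=\sup_{0\le y\le h(1-r)}(1-r-y/h)\,p(e^y).
\end{gathered}\tag{3.1}
$$
The function $L$ is the loss from posting too high, and $b$ is the hazard of the hidden values. The function $U$ is the loss from posting too low. In both, $e^y$ is demand relative to demand at the old reserve.

**Theorem 3.1 (Population solution).** Let $I$ be generated by an MHR market.

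(a) $\Delta=0$ if and only if $h\le1$ or $\kappa(P)=1$. In these cases the compatible markets share an optimal reserve.

(b) If $h\ge1$, then $W=\max\{L,U\}$ on $[0,1]$, and $W(r)\ge W(1)$ for $r>1$.

(c) If $h>1$ and $\kappa(P)>1$, the minimax reserve $r^\dagger$ is unique and lies in $(1/h,1)$. It satisfies $L(r^\dagger)=U(r^\dagger)=\Delta>0$, and
$$W(r)-\Delta\ge e^{-h}\Delta\,\big|\min\{r,1\}-r^\dagger\big|\qquad(r\ge0).\tag{3.2}$$

For $r\ge1/h$, the formulas use $p$ only on $[1,e^{h-1}]$. The log shows $p(1)$ directly. The rest of this range must be extrapolated.

## 4 Learning from Bids Alone

### 4.1 The optimal rate

Fix $\eta>1$, $B>0$ and $\kappa\in[1,\infty]$. Let $\mathcal I(\eta,\kappa)$ contain the instances of MHR markets such that:

- $1\le h\le\eta$ and $\kappa(P)\ge\kappa$;
- $\tilde g$ is $C^2$ on $[1,1+1/(2\eta)]$, with $|\tilde g''|\le B$ there.

The class places no uniform bound on the mean number of bids. We leave out $h<1$, where the best reserve is the monopoly price of the observed bids and participation plays no role.

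For $\kappa>1$, define
$$q=1/\kappa,\qquad \gamma(y)=\frac{2e^{-y}-q}{2(1-q)},\qquad \beta=\frac{\log K}{2(1-q)}.$$
Thus $K^{-\gamma(y)}=\exp\{-\beta(2e^{-y}-q)\}$. For Poisson mixtures, $q=0$ and $\gamma(y)=e^{-y}$.

**Theorem 4.1 (Optimal excess regret).** Let
$$\mathcal E_K=\inf_{\hat r}\ \sup_{I\in\mathcal I(\eta,\kappa)}\ \mathbb E[W_I(\hat r)-\Delta(I)],$$
where the infimum includes randomized rules. The following hold with constants depending only on $\eta,\kappa,B$.

(a) If $\kappa\ge e^{\eta-1}$, then $\mathcal E_K\asymp K^{-2/5}+K^{-\gamma(\eta-1)}(\log K)^{-3/2}$.

(b) If $\kappa<e^{\eta-1}$, then $\mathcal E_K\asymp1$.

The same rates apply to a seller who only wants to know how much the old reserve might be losing.

**Corollary 4.2 (Estimating the largest possible loss).** Over $\mathcal I(\eta,\kappa)$, the minimax expected absolute error for estimating $W_I(1)$ has the same order as $\mathcal E_K$.

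### 4.2 The extrapolated plug-in rule

Assume $\kappa\ge e^{\eta-1}$. For $D\le2$, the average of $(1-D)^{M_k}$ estimates $Z(D)$. For $D>2$ its variance can be infinite. We instead evaluate this average at complex points where it is bounded, and continue it analytically.

For $y\in[0,\eta-1]$, put
$$v=2e^{-y},\qquad a=\max\Big\{1,\ v+\frac{1-q}{10}\Big\},\qquad k(w)=\frac{(w-q)(w-a)}{(w+1)^4}.$$
Holding $k$ fixed, define
$$
\begin{gathered}
Q(w)=v\,k(w)\,\frac{\partial}{\partial s}\left[\frac{e^{\beta(w-s)}}{k(s)(w-s)}\right]_{s=v},\\
\xi_y(m)=\frac1{2\pi}\int_{\mathbb R}\Big(1-\frac2{a+iu}\Big)^mQ(a+iu)\,du.
\end{gathered}\tag{4.1}
$$
The weights $\xi_y(m)$ are real and do not depend on the data. Let $\rho=1-e^{-\eta}$.

**Algorithm 1 (Extrapolated plug-in reserve).**

1. When $y\in[0,\eta-1]$ is a multiple of $1/K$, let $\hat p(e^y)$ be the average of $\xi_y(M_1),\dots,\xi_y(M_K)$, clipped to $[0,1]$. Round other values of $y$ down to this grid.
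2. Pool the $m$ observed bids $V_i$ and set $t=m^{-1/5}/(2\eta)$. Let $\hat h$ be $(mt)^{-1}\sum_{V_i\le1+t}\big(4-6(V_i-1)/t\big)$, clipped to $[1,\eta]$. If $m=0$, put $\hat h=1$.
3. Form $\widehat W=\max\{\hat L,\hat U\}$ by using $\hat p,\hat h$ in (3.1).
4. Post the smallest minimizer of $\widehat W$ on $[1-\rho(\hat h-1)/\hat h,\ 1]$.

**Proposition 4.3 (Regret of the rule).** Let $\kappa\ge e^{\eta-1}$ and $K\ge8$. For every $I\in\mathcal I(\eta,\kappa)$, Algorithm 1 satisfies
$$\mathbb E[W_I(\hat r)]-\Delta(I)\le C\big\{K^{-2/5}+K^{-\gamma(h-1)}(\log K)^{-3/2}\big\},$$
where $C$ depends only on $\eta,\kappa,B$.

The exponent involves the true elasticity $h$. A cautious choice of $\eta$ with $e^{\eta-1}\le\kappa$ therefore affects only the constant.

### 4.3 The threshold at individual markets

For Poisson mixtures, Proposition 4.3 gives the rate $K^{-2/5}$ whenever $h\le1+\log(5/2)$. The next result is a converse at every such count law.

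**Theorem 4.4 (Local lower bound).** Let $(P,\tilde g)$ be an MHR instance with $P$ mixed Poisson and $h>1$. Let $b_0$ be the smallest maximizer of $b\mapsto L_b(r^\dagger)$ on $[1,h]$. Then $b_0\ge\min\{h,2\}$.

Moreover, fix $\varepsilon>0$ and let $K$ be large. Every rule has expected excess regret at least
$$K^{-e^{1-b_0}-\varepsilon}$$
on some instance $(P',\tilde g)$, where $P'$ is mixed Poisson and within $\varepsilon$ of $P$ in total variation.

Since $e^{1-b_0}\le\max\{e^{1-h},1/e\}$, the local exponent is below $2/5$ whenever $h>1+\log(5/2)$.

### 4.4 Learning without a depth bound

Theorem 4.1(b) holds because very rare auctions can change the depth, and with it the set of compatible markets. At a fixed instance, those auctions are eventually seen.

**Proposition 4.5 (Pointwise consistency).** There is one rule whose expected excess regret tends to zero at every $I\in\mathcal I(\eta,1)$.

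## 5 Beyond MHR

A distribution is *regular* if its virtual value $x-(1-F(x))/f(x)$ is nondecreasing. As in [1], we require a finite mean and a positive density on the interior of the effective support. Regularity places no bound on the factor by which demand at the optimum exceeds observed demand.

**Proposition 5.1 (Regular distributions).** Define $W$ and $\Delta$ using all compatible regular markets. Fix an MHR bid density $\tilde g$ with $h>1$. There is $c>0$ such that, for every $K$, every rule has expected excess regret at least $c$ on some instance $(P,\tilde g)$ with $P$ mixed Poisson.

## 6 Conclusion

For Poisson mixtures with MHR values and a smooth boundary density, bids alone preserve the learning exponent up to elasticity $1+\log(5/2)$. Beyond that point, the main difficulty is predicting competition at lower prices. The worst-case number of auctions needed for excess regret $\varepsilon$ is then $\varepsilon^{-e^{\eta-1}}$, up to logarithmic factors. A seller facing very elastic demand thus has a strong reason to record visits as well as bids.

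Our model assumes that participation is independent of values and does not respond to the reserve. We do not address endogenous entry.

## A Proofs for the Population Problem

### A.1 Compatible markets and revenue

For a market, put $D(x)=(1-F(x))/(1-F(1))$ and $\ell=\log D$. The instance fixes $D$ above $1$.

On $[0,1]$, the compatible functions $\ell$ are exactly the concave nonincreasing functions with
$$\ell(1)=0,\qquad \ell'(1^-)\ge-h,\qquad \ell(0)\le\log\kappa(P).$$
Indeed, the shape conditions express MHR. Given such an $\ell$, the market is $1-F=D/D(0)$ and $\pi=P_{D(0)}$.

The number of values above $x$ has law $P_{D(x)}$. Let $\psi=1-Z-p$ be the probability of at least two. It is nondecreasing on $[0,\kappa(P)]$, by thinning. The payment rule gives
$$R(r)=r\big(1-Z(D(r))\big)+\int_r^\infty\psi(D(x))\,dx.\tag{A.1}$$
By (2.2), almost everywhere on $\{D>0\}$,
$$R'(r)=p(D(r))\big(1+r\ell'(r)\big).\tag{A.2}$$

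### A.2 Proof of Theorem 3.1

*Part (b).* If $h\ge1$, (A.2) makes revenue nonincreasing above $1$. It remains to compare $r\le1$ with alternatives $s\le1$.

Suppose $s\ge r$, and put $y=\ell(s)\le h(1-s)$. Raising the reserve from $r$ to $s$ increases the payment only if exactly one value clears $s$. Hence
$$R(s)-R(r)\le(s-r)p(e^y)\le(1-r-y/h)p(e^y).$$
For each $y\le\min\{h(1-r),\log\kappa(P)\}$, equality holds with $\ell(x)=\min\{y,h(1-x)\}$ and $s=1-y/h$. The worst loss against higher alternatives is therefore $U(r)$.

Suppose $s\le r$. Put $b=\ell(r)/(1-r)\in[0,h]$, or $b=h$ if $r=1$. The function
$$\ell_b(x)=\min\{b(1-x),\log\kappa(P)\}$$
is compatible and agrees with $\ell$ at $r$. By concavity it dominates $\ell$ on $[0,r]$. By (A.1), replacing $\ell$ with $\ell_b$ cannot decrease $R(s)-R(r)$.

Under $\ell_b$, revenue is nondecreasing on the flat piece. On the other piece its derivative is $p(e^{b(1-x)})(1-bx)$. Integrating the negative part of this derivative, with $y=b(1-x)$, gives
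$$\max_{s\le r}R(s)-R(r)=L_b(r)$$
for $b\ge1$. The loss is zero for $b\le1$. This proves (b).

*Part (c).* The function $L$ is nondecreasing, $h$-Lipschitz and zero on $[0,1/h]$. The function $U$ is nonincreasing and $1$-Lipschitz, and its supremum is attained.

Since $P$ is a proper thinning of a nonzero count, $p(1)>0$. Thus $L(1)>0=U(1)$, and $U(r)\ge(1-r)p(1)>0$ for $r<1$. The two functions cross at some $r^\dagger\in(1/h,1)$, and their common value is $\Delta>0$.

A maximizer $y$ for $U(r^\dagger)$ has $p(e^y)\ge\Delta$. Keeping this $y$ gives $U(r)\ge\Delta+\Delta(r^\dagger-r)$ for $r\le r^\dagger$.

Now let $b$ attain $L(r^\dagger)$. For $0\le y\le b(1-r^\dagger)\le y'\le b-1$, (2.2) gives
$$\omega_b(y)p(e^y)\ge e^{-h}\omega_b(y')p(e^{y'}).$$
Averaging over $y'$ shows that the left side is at least $e^{-h}\Delta/b$. Hence $L_b(r)\ge\Delta+e^{-h}\Delta(r-r^\dagger)$ on $[r^\dagger,1]$. This proves (3.2) and uniqueness.

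*Part (a).* If $h\le1$, or if $\kappa(P)=1$ so that $\ell=0$ on $[0,1]$, revenue is nondecreasing on $[0,1]$. The best reserve in the common tail is then optimal in every compatible market. Part (c) covers the remaining case. ∎

**Lemma A.1 (Location).** If $1<h\le\eta$ and $\kappa(P)>1$, then $h(1-r^\dagger)<\rho(h-1)$.

*Proof.* Let $r=1-\rho(h-1)/h$, so that $hr-1=(h-1)e^{-\eta}$. Using $p(D)\le Dp(1)$ and $\rho>1/2$,
$$L(r)\le e^{h-1}p(1)\frac{(hr-1)^2}{2h}<\frac{(h-1)p(1)}{2h}<(1-r)p(1)\le U(r).$$
Thus $r<r^\dagger$. ∎

## B Proofs of the Learning Guarantees

### B.1 Extrapolation

We use van der Corput's lemma [15, Chapter VIII, §1.2]. Let $\vartheta$ be real and smooth on an interval, with $|\vartheta^{(j)}|\ge\mu$. Suppose $j=2$, or $j=1$ and $\vartheta'$ is monotone. Then, for $C^1$ functions $A$ and an absolute constant $C$,
$$\Big|\int e^{i\vartheta}A\Big|\le C\mu^{-1/j}\Big(\sup|A|+\int|A'|\Big).$$

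**Lemma B.1 (An oscillatory integral).** Let $s\in[0,1]$ and $\beta\ge1$. If $s>0$, let $E(w)=(1-2s/w)^n$ with $n\ge0$ an integer. If $s=0$, let $E(w)=e^{-2t/w}$ with $t\ge0$. Suppose
$$|A(u)|\le|u|(1+|u|)^{-4},\qquad |A'(u)|\le(1+|u|)^{-4}.$$
Then, with an absolute constant,
$$\Big|\int_{\mathbb R}E(s+iu)e^{i\beta u}A(u)\,du\Big|\le C\beta^{-1/2}.$$

*Proof.* Put $t=ns$ if $s>0$. In both cases $E(s+iu)e^{i\beta u}=e^{i\vartheta(u)}$, where
$$\vartheta'=\beta-\frac{2t}{s^2+u^2},\qquad\vartheta''=\frac{4tu}{(s^2+u^2)^2}.$$
Consider the interval $[Y,2Y]$ or its reflection. There $\sup|A|+\int|A'|\le3Y(1+Y)^{-4}$.

If $4t\le\beta(s^2+Y^2)$, then $\vartheta'\ge\beta/2$ and $\vartheta'$ is monotone. Otherwise $|\vartheta''|\ge\beta Y/(16(1+Y)^2)$. In either case the interval contributes at most $C\beta^{-1/2}Y^{1/2}(1+Y)^{-3}$. Sum over $Y\in2^{\mathbb Z}$. ∎

**Lemma B.2 (Error of $\hat p$).** Let $\kappa(P)\ge\kappa\ge e^{\eta-1}$ and $K\ge8$. Put
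$$e_K(y)=\beta^{1/2}K^{-\gamma(y)}+\beta K^{-9/20}.$$
For $0\le y\le\eta-1$, with $C$ depending only on $\eta,\kappa$,
$$\mathbb E|\hat p(e^y)-p(e^y)|\le Ce_K(y),\qquad \mathbb E\sup_{0\le y'\le y}|\hat p(e^{y'})-p(e^{y'})|\le C\beta^{1/2}e_K(y).$$

*Proof.* Put $\varphi(w)=Z(2/w)$, so that $p(e^y)=v\varphi'(v)$.

If $q>0$, then $\varphi$ is a mixture of the functions $(1-2q/w)^n$, by (2.1). If $q=0$, it is a mixture of the functions $e^{-2t/w}$. In both cases it is holomorphic and bounded by one on $\operatorname{Re}w>q$. On $\operatorname{Re}w\ge1$ it also equals $\mathbb E(1-2/w)^{M_1}$.

Apply Cauchy's formula to $\varphi(w)k(w)e^{\beta w}$ at a point $s$ of the strip $q<\operatorname{Re}w<a$. The decay of $k$ removes the horizontal sides, and dominated convergence allows the left side to lie on the boundary. Divide by $k(s)e^{\beta s}$ and differentiate at $s=v$. This gives
$$p(e^y)=\mathbb E\,\xi_y(M_1)-\frac1{2\pi}\int_{\mathbb R}\varphi(q+iu)Q(q+iu)\,du.\tag{B.1}$$

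Write $Q(w)=\beta e^{\beta(w-v)}A_v(w)$, where
$$A_v(w)=\frac{v\,k(w)}{k(v)}\left[\frac1{\beta(w-v)^2}-\frac{1+k'(v)/(\beta k(v))}{w-v}\right].$$
We have $v-q\ge e^{1-\eta}$ and $a-v\ge(1-q)/10$, so $|k(v)|$ is bounded below. Also $k$ vanishes at $q$ and at $a$. Hence, on both vertical lines, $A_v$ satisfies the amplitude bounds of Lemma B.1 up to a uniform constant.

Apply that lemma on $\operatorname{Re}w=q$ to each component of the mixture. The last term of (B.1) is then at most
$$C\beta^{1/2}e^{-\beta(v-q)}=C\beta^{1/2}K^{-\gamma(y)}$$
in absolute value.

If $a=1$, the lemma also gives
$$|\xi_y(m)|\le C\beta^{1/2}e^{\beta(1-v)}=C\beta^{1/2}K^{1/2-\gamma(y)}.$$
If $a>1$, taking absolute values in (4.1) gives $|\xi_y(m)|\le C\beta K^{1/20}$.

The estimator at a grid point thus has bias at most $Ce_K(y)$. It averages $K$ independent terms bounded by $C\sqrt K e_K(y)$. The variance bound proves the first claim on the grid. Hoeffding's maximal inequality over $O(K)$ points proves the second, because $e_K$ is increasing.

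Clipping cannot increase the error. Rounding adds at most $2/K$, since $|Dp'|\le2$ by (2.2). ∎

### B.2 Proof of Proposition 4.3

*The hazard estimate.* The conditions $\tilde g(1)=h\le\eta$, $|\tilde g''|\le B$, $\tilde g\ge0$ and $\int\tilde g=1$ bound $\tilde g$ on the smoothness interval. The kernel $4-6u$ on $[0,1]$ has integral one and first moment zero.

Given $m\ge1$, the unclipped estimate therefore has bias $O(t^2)$ and variance $O(1/(mt))$. So, for every $m\ge0$,
$$\mathbb E[(\hat h-h)^2\mid m]\le C(1+m)^{-4/5}.$$
The count $m$ dominates a binomial variable with parameters $K$ and $p(1)$. Hence $\mathbb E(1+m)^{-1}\le1/(Kp(1))$, and Jensen's inequality gives
$$\mathbb E(\hat h-h)^2\le C(Kp(1))^{-4/5}.\tag{B.2}$$

*Reduction to the error of $\hat p$.* Let $W_{h'}$ be the objective with the true $p$ and hazard $h'\in[1,\eta]$. On $[1,e^\eta]$ we have $p\le e^\eta p(1)$. The supremum in $U$ may be taken over $0\le y\le\eta$ without changing its value. So (3.1) gives
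$$W_h\le Cp(1),\qquad |W_{h'}-W_h|\le Cp(1)|h'-h|\qquad\text{on }[0,1].$$
By Lemma A.1, the search interval $J$ in Step 4 contains a minimizer of $W_{\hat h}$. This also holds if $\hat h=1$. Therefore
$$W(\hat r)-\Delta\le Cp(1)|\hat h-h|+2\sup_J|\widehat W-W_{\hat h}|.$$
By (B.2), the first term has expectation $O(K^{-2/5})$. By Chebyshev's inequality, the event $|\hat h-h|>1/\beta$ contributes at most
$$Cp(1)\beta^2(Kp(1))^{-4/5}=O(K^{-2/5})$$
to the expected excess regret.

Outside that event, $\hat h-1\le Y:=\min\{\eta,h+1/\beta\}-1$. Then
$$\sup_J|\widehat W-W_{\hat h}|\le\int_0^Y(Y-y)\,|\hat p-p|(e^y)\,dy+\sup_{0\le y\le\rho Y}|\hat p-p|(e^y).\tag{B.3}$$

*The two terms of (B.3).* The logarithmic derivative of $K^{-\gamma(y)}$ lies between $2\beta e^{1-\eta}$ and $2\beta$. Hence
$$K^{-\gamma(y)}\le e^2K^{-\gamma(h-1)}e^{-c\beta(Y-y)}\qquad(0\le y\le Y).\tag{B.4}$$
By Lemma B.2, the integral in (B.3) has expectation at most
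$$C\big(\beta^{-3/2}K^{-\gamma(h-1)}+\beta K^{-9/20}\big).$$
The supremum has expectation at most $C\beta K^{-\gamma(\rho Y)}+O(K^{-2/5})$. If $Y\le\log2$, then $\gamma(\rho Y)\ge1/2$. Otherwise $Y-\rho Y\ge e^{-\eta}\log2$, and (B.4) gains a fixed power of $K$. Both cases give the stated bound. ∎

### B.3 Proof of Proposition 4.5

Enumerate the pairs $(\kappa',\pi')$ in which $\kappa'\in[1,e^\eta]$ is rational and $\pi'$ has finite support and rational weights. Let $\bar M$ be the average observed count. Call a pair *plausible* if:

- the mean of $\pi'$ is at most $e^\eta(\bar M+1)$;
- $T_{1/\kappa'}\pi'$ differs from the empirical count law by at most $K^{-1/4}$ at every integer.

Choose the first plausible pair whose $\kappa'$ is within $1/K$ of the supremum over plausible pairs. Put $p'(D)=(T_{D/\kappa'}\pi')(1)$ for $D\le\kappa'$, and $p'(D)=0$ otherwise. Post the smallest minimizer on $[0,1]$ of the objective formed from $p'$ and $\hat h$. If no pair is plausible, post $1$.

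Let $\kappa_*=\min\{\kappa(P),e^\eta\}$. Almost surely, $\bar M\to\mathbb EM_1$. By the Dvoretzky–Kiefer–Wolfowitz inequality and Borel–Cantelli, the empirical law is eventually within $K^{-1/4}/2$ of $P$ at every integer. Close approximations of $(\kappa_*,P_{\kappa_*})$ are then plausible, so $\liminf\kappa'\ge\kappa_*$.

The selected laws have bounded means and are tight. Every limit point $(\kappa_\infty,\pi_\infty)$ satisfies $T_{1/\kappa_\infty}\pi_\infty=P$, which forces $\kappa_\infty\le\kappa_*$. Thus $\kappa'\to\kappa_*$, and injectivity gives $\pi'\to P_{\kappa_*}$ in total variation.

Also $\hat h\to h$ in probability, since $m\to\infty$. The formulas (3.1) are continuous in $(\kappa',\pi',h)$, uniformly in $r$, and they use only $D\le e^\eta$. The estimated objective therefore converges uniformly to $W$ in probability. Excess regret is bounded, so its expectation tends to zero. ∎

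## C Proofs of the Lower Bounds

### C.1 Two tools

Consider two instances, labeled $+$ and $-$, with $1<h\le\eta$ and depth above one. Suppose their $K$-auction laws are within $1/2$ in total variation. Add (3.2) for the two instances and integrate against the overlap of these laws. Every rule then has expected excess regret at least
$$\tfrac14e^{-\eta}\min\{\Delta_+,\Delta_-\}\,|r_+^\dagger-r_-^\dagger|\tag{C.1}$$
on one of them. Since $L_--U_-$ is $(\eta+1)$-Lipschitz and vanishes at $r_-^\dagger$,
$$|r_+^\dagger-r_-^\dagger|\ge\frac{|L_--L_+|(r_+^\dagger)-|U_--U_+|(r_+^\dagger)}{\eta+1}.\tag{C.2}$$

The second tool builds count laws that are hard to distinguish.

**Lemma C.1 (Nearly indistinguishable counts).** Let $\kappa>1$, $\beta\ge1$ and $0<\theta<1/2$. Fix a real rational function $J$ with $|J|\le1$ on $\operatorname{Re}D\ge0$. For an integer $0\le j\le\beta$, put
$$\zeta(D)=\frac{D^4}{(1+D)^6}\,e^{-\beta(2/D-q)}J(D)^j.$$
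There are laws $S,Q_+,Q_-$ with finite means and depth at least $\kappa$ that have the following property. For any $P^\circ$ of depth at least $\kappa$, the laws
$$P_\pm=(1-2\theta)P^\circ+\theta S+\theta Q_\pm$$
have depth at least $\kappa$ and satisfy
$$Z_+-Z_-=\frac{\theta\,\zeta}{C_0\sqrt\beta},\qquad\chi^2(P_+\Vert P_-)\le\frac{C\theta}K.$$
The constants $C_0,C$ depend only on $\kappa$ and $J$.

*Proof.* The first two derivatives of $J$ are bounded on the right half-plane. Differentiating $\zeta$ therefore gives, for $i=0,1,2$ and $\operatorname{Re}D>0$,
$$|\zeta^{(i)}(D)|\le C\beta^i\,|1+D|^{-2}\,e^{-\beta(\operatorname{Re}(2/D)-q)}.\tag{C.3}$$

If $q>0$, define real numbers $\nu_n$ by $\zeta(D)=\sum_n\nu_n(1-qD)^n$. The disc $|1-qD|<1$ is the region $\operatorname{Re}(2/D)>q$. Parseval's identity for $\zeta$ and $\zeta''$ gives $\sum_n(1+n/\beta)^4\nu_n^2\le C$. By Cauchy–Schwarz,
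$$\sum_n(1+n/\beta)|\nu_n|\le C_0\sqrt\beta.$$

If $q=0$, (C.3) places $\zeta$ and $\zeta''$ in the Hardy space $H^2$ of the right half-plane. The Paley–Wiener theorem gives $\zeta(D)=\int_0^\infty e^{-tD}\nu(t)\,dt$, with $\nu$ real. The same two bounds hold with integrals in place of sums.

In either case $\nu$ has total mass $\zeta(0^+)=0$. Divide its positive and negative parts by $C_0\sqrt\beta$. Complete each to a probability law by adding the same mass at zero. If $q>0$, let $Q_\pm$ be the $q$-thinnings of these laws. If $q=0$, let $Q_\pm$ be the Poisson mixtures with these intensity laws. This proves the identity for $Z_+-Z_-$.

Write $\zeta(1-z)=\sum_ma_mz^m$, so that $Q_+(m)-Q_-(m)=a_m/(C_0\sqrt\beta)$. On $|1-D|<1$ we have $\operatorname{Re}(2/D)>1$. The exponential in (C.3) is then at most $K^{-1/2}$, and Parseval's identity gives
$$\sum_m(1+m/\beta)^4a_m^2\le C/K.$$

Let $S$ be the Poisson mixture with intensity density $f(t)=3\beta^{-1}(1+t/\beta)^{-4}$. This function is convex. Jensen's inequality for the gamma density $e^{-t}t^m/m!$ gives
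$$S(m)\ge f(m+1)\ge c\beta^{-1}(1+m/\beta)^{-4}.$$
Since $P_-\ge\theta S$,
$$\chi^2(P_+\Vert P_-)\le\frac{\theta}{C_0^2\beta}\sum_m\frac{a_m^2}{S(m)}\le\frac{C\theta}K.\qquad∎$$

### C.2 Proof of Theorem 4.1 and Corollary 4.2

Proposition 4.3 gives the upper bound in (a). Posting $1$ gives it in (b).

For the lower bounds, let $D_*=e^{\eta-1}$, and let $P^\circ$ be Poisson with mean $1/(2D_*)$. Its lone-bid probability $p^\circ$ satisfies $D(p^\circ)'(D)\ge1/(8D_*)$ on $[1,D_*]$.

For any law of depth at least $e^{b-1}$, any $r$ with $br>1$, and $y_r=b(1-r)$,
$$\partial_bL_b(r)=\frac1{b^2}\int_{y_r}^{b-1}(1+y)p(e^y)\,dy-\frac{(1-r)(br-1)}b\,p(e^{y_r}).\tag{C.4}$$
If $p$ is positive and nondecreasing on $[1,D_*]$, the right side is at least $p(e^{y_r})(br-1)/b^2>0$. In that case $b=h$ is the unique maximizer in $L(r)$ for $r>1/h$.

Let $\tilde g_h$ be the uniform density on $[1,1+1/h]$. It is MHR, has boundary hazard $h$, and meets the smoothness condition for $h\le\eta$.

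In each construction below, $h$ is bounded away from one and $p\ge p^\circ/2$ on a fixed interval to the right of $1$. Since (3.1) is monotone in $h$ and $p$, the values $\Delta_\pm$ are bounded away from zero.

**Step 1: the term $K^{-2/5}$.** Use the count law $P^\circ$, and write $r^\dagger(h)$ for the minimax reserve. Choose $1<h_1<1/r^\dagger(\eta)$. Then $h_1<\eta$ and $r^\dagger(h_1)>1/h_1>r^\dagger(\eta)$.

For a small constant $\tau$, split $[h_1,\eta]$ into $\lceil K^{2/5}/\tau\rceil$ steps of equal length $\delta$. Some step $[h-\delta,h]$ satisfies $|r^\dagger(h)-r^\dagger(h-\delta)|\ge c\delta$.

Take a $C^2$ function $\sigma$ on $[0,\infty)$ that vanishes beyond $1$, with $\sigma(0)=1$ and $\int\sigma=0$. Compare $\tilde g_h$ with
$$\tilde g(x)=\tilde g_h(x)-\delta\,\sigma\big(K^{1/5}(x-1)\big),\qquad x\ge1.$$
Its boundary hazard is $h-\delta$. On the interior of its support, $|\tilde g''|\le C\tau\le B$. For large $K$ we also have $|\tilde g'|\le\tilde g^2$ there, which makes its hazard nondecreasing.

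The Kullback–Leibler divergence for $K$ auctions is at most $CK\delta^2K^{-1/5}\le C\tau^2$. For small $\tau$, Pinsker's inequality and (C.1) give the lower bound $cK^{-2/5}$.

**Step 2: the extrapolation term.** Let $\kappa\ge D_*$. Use the density $\tilde g_\eta$, and apply Lemma C.1 with $J=1$ and a small constant $\theta$. The $K$-auction laws are then within $1/2$ in total variation.

Every count law satisfies $Dp'\ge-2$ up to its depth. For small $\theta$, both $p_+$ and $p_-$ are therefore nondecreasing on $[1,D_*]$. So $b=\eta$ attains both $L_+$ and $L_-$.

On $[1,D_*]$ we have $D\zeta'=(2\beta/D+O(1))\zeta$. For large $K$, uniformly in $0\le y\le\eta-1$,
$$(p_--p_+)(e^y)\asymp\beta^{1/2}K^{-\gamma(y)}.$$
Let $r=r_+^\dagger$. By Lemma A.1, $\eta(1-r)<\rho(\eta-1)$. Restricting the integral in (3.1) to $[\eta-1-1/\beta,\ \eta-1]$ gives
$$L_-(r)-L_+(r)\ge c\beta^{-3/2}K^{-\gamma(\eta-1)}.$$
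In contrast,
$$|U_-(r)-U_+(r)|\le C\beta^{1/2}K^{-\gamma(\rho(\eta-1))},$$
which is smaller by a power of $K$. Now (C.1) and (C.2) complete part (a).

**Step 3: insufficient depth.** Let $\kappa<D_*$. Choose $\kappa'$ with $\max\{\kappa,e^{\rho(\eta-1)}\}<\kappa'<D_*$.

Let $\pi^\circ(2j)$ be proportional to $j^{-3}$ for $j\ge1$, with no other mass. This law has finite mean, and its generating function has radius of convergence one. That function is singular at $1$ by Pringsheim's theorem, and hence at $-1$ because it is even.

With $\theta=K^{-2}$ and density $\tilde g_\eta$, compare
$$P_+=P^\circ,\qquad P_-=(1-\theta)P^\circ+\theta\,T_{1/\kappa'}\pi^\circ.$$
The $K$-auction laws are within $1/K$ in total variation.

The depth of $P_-$ is exactly $\kappa'$. It is at least $\kappa'$ by construction. A larger depth would, by (2.1), extend $Z_-$ holomorphically across $D=2\kappa'$, where it is singular. Thus $p_-$ is within $\theta$ of $p^\circ\mathbf 1\{D\le\kappa'\}$.

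At $r_+^\dagger$, this truncation leaves $U$ unchanged, by Lemma A.1. It strictly lowers $L_\eta$, while every other $L_b$ was already below $L_\eta$. By continuity in $b$, it lowers $L$ by a positive constant. Equations (C.1) and (C.2) prove part (b).

**Corollary 4.2.** We have $W(1)=\int_0^\infty\omega_h(y)p(e^y)\,dy$. When $\kappa\ge D_*$, its plug-in estimate has error at most
$$Cp(1)|\hat h-h|+\int_0^{\eta-1}(\eta-1-y)\,|\hat p-p|(e^y)\,dy.$$
The calculations of Appendix B.2, with $Y=\eta-1$, bound its expectation by the required order. When $\kappa<D_*$, the upper bound follows because $W(1)$ is bounded.

The pairs in Steps 1–3 separate $W(1)$ by at least $cK^{-2/5}$, $c\beta^{-3/2}K^{-\gamma(\eta-1)}$ and $c$, respectively. The two-point argument gives the lower bounds. ∎

### C.3 Proof of Theorem 4.4

**The worst hidden hazard.** Put $r=r^\dagger$. Suppose a maximizer satisfies $b<\min\{h,2\}$. Let $y_r=b(1-r)$ and $d=br-1$. Then $0<d<1-y_r\le e^{-y_r}$, and $b$ is interior to $[1,h]$.

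Since $\omega_b\le d/b$ on $[y_r,b-1]$,
$$\int_{y_r}^{b-1}p(e^y)\,dy\ge b\Delta/d.$$
Also $(1-r)p(e^{y_r})\le e^{y_r}(1-r)p(1)\le e^{y_r}\Delta$. Substituting into (C.4),
$$\partial_bL_b(r)\ge\frac\Delta{bd}\big(1-d^2e^{y_r}\big)>0.$$
This contradicts maximality, so $b_0\ge\min\{h,2\}$.

**A perturbation that leaves $U$ almost fixed.** At a general instance, changes in $L$ and $U$ could cancel. We prevent this by placing zeros of high order at the worst cases for $U$.

Let $\mathcal Y$ be the set of maximizers of $(1-r^\dagger-y/h)p(e^y)$ on $[0,h]$. It is finite, because this function is real-analytic on $\mathbb R$ and nonconstant. Apply Lemma C.1 with $q=0$, $P^\circ=P$, $\theta=1/\beta$, and
$$J(D)=\prod_{y\in\mathcal Y}\Big(\frac{D-e^y}{D+e^y}\Big)^2,\qquad j=\lceil\tau\beta\rceil.$$
The small constant $\tau>0$ is chosen below.

Both $P_\pm$ are mixed Poisson and tend to $P$ in total variation. The distance between their $K$-auction laws tends to zero.

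Since $|p_\pm-p|\le2\theta$, we have $r_\pm^\dagger\to r^\dagger$ and $\Delta_\pm\to\Delta$. From now on let $r=r_+^\dagger$. By compactness, the maximizers for $U_\pm(r)$ approach $\mathcal Y$. Likewise, any maximizer $b$ for $L_+(r)$ satisfies $b\ge b_0-o(1)$.

At the maximizers for $U_\pm(r)$ we have $J=o(1)$, and so $|p_+-p_-|\le C\beta J^{j-1}$ there. Since $j\ge\tau\beta$, the difference $|U_+(r)-U_-(r)|$ decays faster than every power of $K$.

**The change in $L$.** Let $b$ attain $L_+(r)$. Integration by parts gives
$$L_{-,b}(r)-L_{+,b}(r)=\frac\theta{C_0\sqrt\beta}\left[\frac1b\int_{b(1-r)}^{b-1}\zeta(e^y)\,dy-\Big(r-\frac1b\Big)\zeta\big(e^{b(1-r)}\big)\right].$$
Fix a small $\delta<(b_0r^\dagger-1)/3$. For large $K$, $b(1-r)\le b-1-2\delta$. The subtracted term is thus at most $K^{-e^{1-b+2\delta}}$.

The function $J$ has finitely many zeros. So $J(e^y)\ge c_\delta$ on a subset of $[b-1-\delta,b-1]$ of measure $\delta/2$, where $c_\delta\in(0,1)$ does not depend on $b$. Since $\zeta\ge0$ on the positive axis, the integral is at least
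$$K^{-e^{1-b+\delta}-(\tau/2)\log(1/c_\delta)-o(1)}.$$

Choose first $\delta$ and then $\tau$ small. Uniformly in $b\le h$, the integral term then dominates, and
$$L_-(r)-L_+(r)\ge K^{-e^{1-b_0}-\varepsilon/2}$$
for large $K$. Equations (C.1) and (C.2), with $\eta=h$, finish the proof. ∎

## D Proof for Regular Distributions

*Proof of Proposition 5.1.* Let $\phi=1-1/h\in(0,1)$ be the virtual value at the old reserve. Every compatible market has an optimum in $[0,1]$. For a small constant $\theta$, compare
$$P_+=(1-\theta)\delta_0+\theta\,\mathrm{Poi}(4),\qquad P_-=(1-\theta)\,\mathrm{Poi}(\theta/K)+\theta\,\mathrm{Poi}(4).$$
Their $K$-auction laws are within $\theta$ in total variation.

*Under $P_+$, low reserves are costly.* A lower reserve can beat $1$ only when some bidder is present and none clears $1$. Hence $\Delta_+\le W_+(1)\le\theta e^{-4}$.

The market without hidden bidders gives $W_+(r)\ge4(1-r)\theta e^{-4}$. Every $r\le1/2$ therefore has excess regret at least $\theta e^{-4}$.

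*Under $P_-$, high reserves are costly.* Regularity bounds the hazard by $1/(x-\phi)$ on $(\phi,1]$. Thus $D(x)\le(1-\phi)/(x-\phi)$ there. Also $p(D)\le\min\{1/e,\,5\theta D\}$, since $P_-$ is mixed Poisson with mean at most $5\theta$.

We have $R(x)-R(0)\le xp(D(x))$. Splitting at $x=1.1\phi$ gives
$$\Delta_-\le W_-(0)\le\max\{1.1\phi/e,\ 50\theta/\phi\}\le0.41\phi$$
for small $\theta$.

Put $s=0.45\phi$. For $T>1$, let $D(x)=T$ on $[0,s]$ and $D(x)=\min\{T,(1-s)/(x-s)\}$ on $(s,1]$. The hidden values have constant virtual value $s\le\phi$, so this market is regular and compatible.

As $T\to\infty$, $R(s)\ge s(1-Z_-(T))\to s$. For $r>1/2$, revenue is at most the expected sum of the values above $1/2$. This is $O(\theta)$ uniformly in $T$ and $K$. For small $\theta$, every $r>1/2$ therefore has excess regret at least $0.03\phi$.

At every reserve, the two excess regrets sum to at least $\min\{\theta e^{-4},0.03\phi\}$. Integrating against the overlap of the two data laws proves the claim. ∎
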